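# A RECORD-COUNTING PROOF OF THE QUERY BOUND FOR SHARED THRESHOLDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One tail threshold can certify that many data subsets have low risk. Anonymous (2026) shows that uniform sampling finds such thresholds quickly. If $P$ thresholds suffice for $K$ candidate subsets, the expected number of queries is at most $2P[1+\log(K/P)]$, and long runs are exponentially unlikely. The original proof uses one potential function for the mean and another for the tail. We prove both statements by a single comparison, without potentials or stopping-time arguments. The candidates sit in stacks, and random labels are attached to the positions in those stacks. Every query then uses a different position whose label is a record low. The mean bound becomes a sum and the tail bound a product. The comparison also identifies the exact worst-case distribution of the query count.

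## 1 INTRODUCTION

A discrete robust risk is the largest risk over a family of data subsets, called branches. To confirm that a training update lowers it, one must bound every branch. For conditional value-at-risk (CVaR), each branch risk is a minimum over a scalar threshold (Rockafellar & Uryasev, 2000), so any threshold gives an upper bound for all branches. The BRANCHCHECK procedure of Anonymous (2026) repeatedly solves a random unresolved branch and applies its threshold to the others. We take that paper's main theorem to be its Theorem 3, which bounds the number of solves, and we give a simpler proof of the whole statement.

The thresholds that certify a branch form an interval, which links the problem to interval piercing (Gyárfás & Lehel, 1985). In online piercing, the algorithm chooses a point in each interval presented to it (Even & Smorodinsky, 2014). Here the points are prescribed and the intervals are sampled. The only earlier proof of the query bound that we know is the original one. It sorts the branches into $2P$ ordered classes, controls the mean by the drift of a harmonic potential, and controls the tail by counting halvings. We keep its ordered classes and reprove their one needed property.

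Our counting idea comes from the random cutting of trees (Meir & Moon, 1970). Janson (2006) showed that the number of cuts is distributed as the number of records in a random labelling. Along a path, record events are independent (Rényi, 1962). This correspondence does not apply directly, because a threshold from one class can remove branches from the bottom or middle of another. With labels on the branches, a run can have more queries than records. The step we add is to label positions and let the surviving branches move between them.

This note provides the following.

- A self-contained proof of the expectation and probability bounds, under the original hypotheses and with the original constant (Theorem 1, proved in Section A.1).
- The original extension to inexact responses, by the same argument (Corollary 2).
- The exact worst-case law of the query count for all $K$ and $P$, which shows that the leading factor 2 is necessary (Proposition 3).

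## 2 CHECKING DESCENT BY UNIFORM QUERIES

### 2.1 BRANCHES AND THEIR INTERVALS

We use the setting of Anonymous (2026). Fix the proposed parameters $y$ and a finite family $\mathcal B$ of branches. Each branch has a response $F_B(t)=F_B(y,t)$ that is continuous and convex in $t\in\mathbb R$ and tends to infinity with $|t|$. For CVaR with tail mass $\beta$, the response is
$$F_B(t)=t+\beta^{-1}\,\mathbb E_B[\ell-t]_+$$
plus a regularizer that does not depend on $t$. Here $\mathbb E_B$ averages over the losses $\ell$ of branch $B$. The branch risk and the discrete risk are
$$f_B=\min_t F_B(t),\qquad V_{\mathrm D}(y)=\max_{B\in\mathcal B}f_B .$$

The risk before the update is known to lie in $[L_0,U_0]$, so $V_{\mathrm D}(y)<L_0$ implies descent. Given initial upper bounds $u_B^0\ge f_B$, define
$$\mathcal C=\{B:u_B^0\ge L_0\},\qquad K=|\mathcal C|,\qquad I_B=\{t:F_B(t)<L_0\}.$$
Members of $\mathcal C$ are *candidates*. Each $I_B$ is an interval, by convexity. A *cover* is a set of points meeting $I_B$ for every candidate $B$. When these intervals are nonempty, let $P\le K$ be the least size of a cover, written $P_{\mathcal C}$ in the original paper. Logarithms are natural unless a base is shown.

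### 2.2 THE QUERY PROCEDURE

Uniform BRANCHCHECK starts from $u_B=u_B^0$ and calls $B$ *resolved* once $u_B<L_0$. While an unresolved branch remains, it performs three operations.

1. **Select** $B$ uniformly among the unresolved branches not yet queried.
2. **Query** $B$, obtaining $f_B$ and a minimizer $t_B$ of $F_B$ given by a fixed rule.
3. **Sweep** $t_B$, replacing each $u_{B'}$ by $\min\{u_{B'},F_{B'}(t_B)\}$.

It reports descent when all branches are resolved, nondecrease if a query gives $f_B\ge U_0$, and unknown if nothing can be selected. Let $Q_b$ and $Q_s$ count queries and sweeps, apart from the work that produced the initial bounds. The procedure uses no knowledge of $P$ or of the endpoints of the $I_B$.

## 3 COUNTING QUERIES THROUGH RECORDS

### 3.1 THE DISCOVERY BOUND

The following is Theorem 3 of Anonymous (2026), with explicit constants in the probability bound.

**Theorem 1 (Uniform discovery of a cover).** *Suppose that $V_{\mathrm D}(y)<L_0$, $K\ge1$, responses are exact, and the query budget is unlimited. Put $\Lambda=2P[1+\log(K/P)]$. Uniform* BRANCHCHECK *reports descent with $Q_s\le Q_b\le K$, and for every $\delta\in(0,1)$,*
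$$\mathbb EQ_b\le\min\{K,\Lambda\},\qquad \Pr\left(Q_b\ge\frac{\Lambda+\log(1/\delta)}{\log2}\right)\le\delta. \tag{1}$$
*In particular, $Q_b=O(P\log(eK/P)+\log(1/\delta))$ with probability at least $1-\delta$.*

**Why records bound the queries.** The candidates fit into $2P$ stacks in which a query resolves its own branch and everything above it. After each query, the survivors drop down to fill the gaps. Give each position a permanent random label, and always query the occupied position with the smallest label. By symmetry, this is uniform selection. Since the stacks have no gaps, the chosen label is smaller than every label beneath it. At height $h$ such a record has probability $1/h$, independently of all others. Section A.1 contains the complete proof.

**Why the labels must stay in place.** The following four intervals all contain $0$.

| Branch | $I_B$ | $t_B$ | Stack | Height | Label |
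|---|---|---|---|---|---|
| $B_1$ | $(-1,3)$ | $2$ | right | 1 | 0.1 |
| $B_2$ | $(-3,3)$ | $-2$ | left | 1 | 0.2 |
| $B_3$ | $(-5,1)$ | $-4$ | left | 2 | 0.4 |
| $B_4$ | $(-7,1)$ | $-6$ | left | 3 | 0.3 |

There are two records, 0.1 and 0.2. The first query, to $B_1$, also resolves $B_2$. If the branches keep their labels, $B_4$ and then $B_3$ are queried, making three queries. If the positions keep their labels, $B_3$ drops to the position labelled 0.2 and is queried next. This resolves $B_4$ and ends the run after two queries.

### 3.2 INEXACT RESPONSES AND THE WORST CASE

The argument allows a query to resolve additional branches anywhere in the stacks. It therefore also gives the numerical extension in Corollary 7 of Anonymous (2026). Errors may depend on the queries made so far and on randomness independent of the selection draws.

**Corollary 2 (Discovery with inexact responses).** *Let $K\ge1$. Suppose queries return valid bounds and fixed thresholds $t_B$, and sweeps return values in $[F_B(t),F_B(t)+\epsilon]$. Suppose also that $t_B\in J_B=\{t:F_B(t)<L_0-\epsilon\}$ for every candidate. Then the conclusions of Theorem 1 hold with $P$ replaced by the least size of a cover of the intervals $J_B$, $B\in\mathcal C$.*

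The comparison with records loses nothing in the worst case. Let $Z_{K,P}$ be a sum of $K$ independent Bernoulli variables, of which the $i$th has mean $1/\lceil i/(2P)\rceil$.

**Proposition 3 (Exact worst-case distribution).** *Under the hypotheses of Theorem 1,*
$$\Pr(Q_b\ge q)\le\Pr(Z_{K,P}\ge q)\qquad\text{for all }q. \tag{2}$$
*For all integers $1\le P\le K$, some family of weighted three-point CVaR branches, with nonnegative losses and tail mass $1/2$, gives equality for all $q$.*

For $K=2Pn$, the worst-case mean is thus exactly $2PH_n$, where $H_n=\sum_{h=1}^n1/h$. Letting $n$ grow shows that the factor 2 in $\Lambda$ cannot be reduced. The family, built in Section A.3, is a two-sided version of the nested example in Proposition 16 of Anonymous (2026), which has mean $PH_{K/P}$.

## 4 DISCUSSION

Both proofs begin with the same geometric observation. They differ in the probabilistic work that follows.

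| Task | Original proof (its Section A.5) | Present proof |
|---|---|---|
| Handle adaptivity | Two potentials, each tracked through the run | One symmetry argument |
| Bound the mean | Harmonic-sum identity, conditional drift, telescoping until termination | Add the record probabilities |
| Express it in $K$ and $P$ | Concavity, monotonicity, and two cases | At most $2P$ positions per height |
| Bound the tail | Halving events, coin flips after termination, iterated conditioning, Markov's inequality | One product and Markov's inequality |

After the symmetry argument, the algorithm plays no further role, because the number of records is fixed before the first query. Our results concern the discovery bound only. The original paper's relaxation examples, oracle lower bound, and hardness theorem are separate results, which we neither use nor reprove.

## A FULL PROOFS

Section A.1 proves the main theorem directly from the definitions in Section 2. The other two sections treat the additional statements.

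### A.1 PROOF OF THE DISCOVERY BOUND

Since $f_B<L_0\le U_0$, no query reports nondecrease, and $t_B\in I_B$ for every $B$. Querying $B$ resolves every branch whose interval contains $t_B$, including $B$ itself. The procedure therefore reports descent, with $Q_s\le Q_b\le K$.

**Stack the candidates.** Fix a cover of size $P$ and assign each candidate $B$ to a cover point $p\in I_B$. Split the candidates assigned to $p$ into two stacks, according to whether $t_B\le p$ or $t_B>p$. Sort each stack by $|t_B-p|$, smallest at the bottom, breaking ties arbitrarily. If $B'$ is above $B$, then $t_B$ lies between $p$ and $t_{B'}$. Both of these belong to the interval $I_{B'}$, so $t_B$ does too. Thus a query resolves its own branch and all branches above it.

Call the $K$ initially occupied positions *cells*, with heights $1,2,\dots$ in each stack. After each query, remove all resolved branches from all stacks and let the survivors drop down in order. Then:

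- **(a)** every cell beneath an occupied cell is occupied;
- **(b)** the cell just queried becomes empty, and empty cells stay empty.

**Label the cells.** Give the cells independent uniform labels in $[0,1]$, which are almost surely distinct. At each step, choose the occupied cell with the smallest label and query its occupant.

This rule has the same law as uniform selection. Indeed, condition on the sequence of cells chosen so far. It determines the queries made and the set $S$ of cells now occupied. By (b), every cell of $S$ was occupied and passed over at each earlier step. Permuting the labels within $S$ therefore changes none of the earlier choices. So the smallest label in $S$ is equally likely to be at any of its cells, and the next query is uniform among the unresolved branches.

**Count the records.** Call a cell a *record* if its label is smaller than all labels beneath it in its stack, and let $N$ be the number of records. Every chosen cell is a record by (a), and no cell is chosen twice by (b). Hence
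$$Q_b\le N. \tag{3}$$

In a stack of $n$ cells, let $r_h\in\{1,\dots,h\}$ be the rank of the label at height $h$ among the labels at heights $1,\dots,h$. The $n!$ equally likely orderings of the labels correspond bijectively to the $n!$ sequences $(r_1,\dots,r_n)$, so these ranks are independent and uniform. Different stacks have independent labels. Thus the cells are records independently, with probability $1/h$ at height $h$.

List the heights of all cells as $h_1\le\dots\le h_K$. At most $2P$ cells share a height, so $i\le2Ph_i$. Therefore
$$\mathbb EN=\sum_{i=1}^K\frac1{h_i}\le P+\sum_{i=P+1}^K\frac{2P}{i}\le P+2P\log\frac KP\le\Lambda,$$
$$\mathbb E\,2^N=\prod_{i=1}^K\Big(1+\frac1{h_i}\Big)\le e^{\mathbb EN}\le e^\Lambda .$$
Markov's inequality gives $\Pr(2^N\ge e^\Lambda/\delta)\le\delta$. Together with (3), these estimates prove (1). $\square$

### A.2 INEXACT RESPONSES

To prove Corollary 2, repeat Section A.1 with $J_B$ in place of $I_B$, conditioning first on any randomness in the errors. Each candidate has $f_B<L_0$, so a valid lower bound never reports nondecrease. If $t_B\in J_{B'}$, the sweep returns at most $F_{B'}(t_B)+\epsilon<L_0$ and resolves $B'$. Properties (a) and (b) therefore hold, whichever other branches are also resolved. The chosen cells still determine the state, so the labelling and counting steps apply unchanged. $\square$

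The hypothesis $t_B\in J_B$ holds, for example, when $F_B(t_B)\le f_B+\zeta$ and $f_B<L_0-\epsilon-\zeta$.

**The tail bound in terms of stack sizes.** In both the exact and inexact settings, let $n_j$ be the initial sizes of the nonempty stacks. The product for $\mathbb E\,2^N$ telescopes to $\prod_j(n_j+1)$. This is at most $2^{B_*}$, where $B_*=\sum_j(\lfloor\log_2n_j\rfloor+1)$. Hence $\Pr(Q_b>m)\le2^{B_*}(1/2)^{m+1}$ for integers $m\ge0$. This implies the bound $2^{B_*}(3/4)^m$ in Equation (15) of Anonymous (2026).

### A.3 A FAMILY ATTAINING THE WORST-CASE LAW

**The upper bound.** Heights are integers, so $h_i\ge\lceil i/(2P)\rceil$. Each independent Bernoulli summand of $N$ therefore has mean at most that of the corresponding summand of $Z_{K,P}$. With (3), this proves (2).

**Intervals giving equality.** Put $p_j=j(2K+2)$ for $j=1,\dots,P$. Deal $K$ branches cyclically into $2P$ stacks, taking the left stacks of $p_1,\dots,p_P$ first and then their right stacks. The $i$th branch lands at height $\lceil i/(2P)\rceil$. For a branch at height $h$ in a stack of $p$, prescribe
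$$\begin{aligned}\text{left stack:}\quad&t_B=p-h,&&I_B=(p-h-1,\;p+1),\\ \text{right stack:}\quad&t_B=p+h,&&I_B=(p-1,\;p+h+1).\end{aligned}$$
The intervals assigned to $p_j$ contain $p_j$ and lie in $(p_j-K-1,\,p_j+K+1)$. These $P$ ranges are disjoint, and each contains an interval because $K\ge P$. The least cover size is therefore $P$.

Each $t_B$ lies in its own interval, in those above it in its stack, and in no others. A cell is consequently emptied only when it or a cell beneath it is chosen. While a record cell is occupied, no cell beneath it can be chosen, since those cells have larger labels. Every record is therefore chosen. Thus $Q_b=N$, which has the law of $Z_{K,P}$.

**Realizing the intervals by CVaR.** Set $L_0=U_0=(P+1)(2K+2)$, take $u_B^0=L_0$ for every branch, and use no regularizer. Consider a prescribed interval $(a,b)$ with threshold $\tau=t_B$. We have $0<a\le\tau-1$ and $\tau+1\le b\le L_0-1$. Define
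$$\alpha=\frac1{2(\tau-a)},\qquad\alpha'=\frac1{2(b-\tau)},\qquad M=\tau+\frac{L_0-\frac12-\tau}{1-\alpha'}.$$
Then $\alpha,\alpha'\in(0,\frac12]$ and $M\ge L_0-\frac12>b$. Give the branch losses $0,\tau,M$ with respective probabilities
$$\frac{1-\alpha}2,\qquad\frac{\alpha+\alpha'}2,\qquad\frac{1-\alpha'}2 .$$
Its response $F_B(t)=t+2\,\mathbb E_B[\ell-t]_+$ has slope $-\alpha$ on $(0,\tau)$ and slope $\alpha'$ on $(\tau,M)$. So $\tau$ is the unique minimizer, and
$$F_B(\tau)=\tau+(1-\alpha')(M-\tau)=L_0-\tfrac12,\qquad F_B(a)=F_B(b)=L_0 .$$
Hence $I_B=(a,b)$, the initial bounds are valid, all $K$ branches are candidates, and $V_{\mathrm D}(y)=L_0-\frac12<L_0$. This proves Proposition 3. $\square$
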